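# A Short Convergence Proof for the Perturbation Exchange Algorithm in Convex Semi-Infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** The perturbation exchange algorithm of Gao, Yiu and Wu treats a convex semi-infinite program by adding a small quadratic term to the objective and exchanging constraints. We give a short, self-contained proof of all four parts of their convergence theorem. The setting is theirs: smooth convex data, a Slater point, level boundedness, and a perturbation that is small relative to the feasibility tolerance. Both error bounds follow from one convexity inequality on a segment, and the same segment gives convergence of the values. We also prove finite termination, which they quote from earlier work, under the tacit condition that the maximum of the constraints over the index set exists at each point. Without some such condition, termination can fail.

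**Key words:** *convex semi-infinite programming, perturbation exchange algorithm, finite termination, error bound*

**Mathematics Subject Classification:** *90C34, 90C25, 65K05*

## 1 Introduction

A convex semi-infinite program (CSIP) is commonly solved through a sequence of finitely constrained problems. Exchange methods keep these problems small by discarding old constraints as new ones enter. Conditions under which constraints may be discarded go back to Topkis [9], Eaves and Zangwill [2], and Blankenship and Falk [1]. One kind of analysis uses compactness: Schmid and Poursanidis [8] extract nested subsequences and apply strict convexity at the midpoint of two limits. Another kind uses duality: Oustry and Cerulli [5] obtain rates for a strongly convex objective and linear constraints by passing to a Frank–Wolfe method. The method of Zhang, Wu and López [10] may add any sufficiently violated constraint, and uses the multipliers to decide which ones to drop.

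When the objective is not strictly convex, it can be regularized, as in Okuno, Hayashi and Fukushima [4]. Gao, Yiu and Wu [3] apply the method of [10] to $f+\epsilon\|\cdot\|^2$. Their main result [3, Theorem 3.2] consists of two convergence statements and two error bounds. Its proof takes finite termination from [10]. It obtains convergence from an auxiliary relaxed problem, uniform convergence on a level set, and a subsequence argument. Each error bound then needs its own application of the mean value theorem, with a check that the unknown intermediate point lies in a suitable set.

In this paper we prove the same theorem, with the same constants, by a shorter route. We join the output of the algorithm to a feasible point $y$ and use the gradient inequality *at $y$*, so that there is no intermediate point to locate. The two error bounds are two instances of the resulting inequality. Convergence of the values is read off from the segment used for the second bound, with an error proportional to the tolerance. The auxiliary problem, the uniform convergence, the subsequence argument and the mean value theorem all drop out.

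Finite termination is proved directly from two more convexity inequalities, without subsequences or a dual problem. For this we make explicit that the maximum of the constraints over the index set exists (condition (v) below). For runs that stop, the theorem holds even without that condition. Apart from elementary facts about convex functions, the only result we quote is the Karush–Kuhn–Tucker theorem, which is needed to define the algorithm.

The individual devices are classical, and the contribution is the shorter complete proof. Deriving convergence from the increase of the objective between successive iterates goes back to [9, 2], and our midpoint estimate is a quantitative form of the one in [8, Lemma 3.4]. Our lower bound on the step length adapts the textbook proof that convex functions are locally Lipschitz [7, §10]. The convex combination with a Slater point is the one used in [3], and is familiar from Robinson's error bound [6].

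Section 2 recalls the algorithm. Section 3 proves finite termination and the convergence theorem, and Section 4 concludes.

## 2 Perturbation Exchange Algorithm

Let $\Omega$ be a nonempty compact subset of $\mathbb R^p$ or $\mathbb C^p$. For $\mathcal R\subset\Omega$ write
$$\mathcal F(\mathcal R)=\{x\in\mathbb R^n: g(x,s)\le 0\text{ for all }s\in\mathcal R\},\qquad \mathcal F=\mathcal F(\Omega).$$
The problem is
$$\min\{f(x):x\in\mathcal F\},\tag{$P$}$$
and its optimal value is denoted by $v^*$. The assumptions listed in [3] are:

(i) $f:\mathbb R^n\to\mathbb R$ is convex and continuously differentiable;

(ii) each $g(\cdot,s):\mathbb R^n\to\mathbb R$ is convex and continuously differentiable;

(iii) some point $\hat x$ satisfies $g(\hat x,s)<0$ for all $s\in\Omega$;

(iv) for some finite $\Omega_0\subset\Omega$, all the sets $\mathcal L^0_a=\mathcal F(\Omega_0)\cap\{f\le a\}$, $a\in\mathbb R$, are bounded, and hence compact.

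The existence of maxima over $\Omega$ is taken for granted in [3]. We record it as

(v) $G(x)=\max_{s\in\Omega}g(x,s)$ exists for every $x\in\mathbb R^n$.

This holds whenever $g$ is continuous, or merely upper semicontinuous, in $s$. Its role is explained in Remark 3.3.

Fix $\bar z\in\mathcal F$ and put $\bar a=f(\bar z)+1$. Given a tolerance $\eta>0$, take $\epsilon=\epsilon(\eta)>0$ with
$$\epsilon\sup_{z\in\mathcal L^0_{\bar a}}\|z\|^2\le\eta,\tag{2.1}$$
and let $f_\epsilon(x)=f(x)+\epsilon\|x\|^2$. This function is strictly convex and coercive. Hence, for every $\mathcal R\subset\Omega$, the problem
$$\min\{f_\epsilon(x):x\in\mathcal F(\mathcal R)\}\tag{$P_\epsilon(\mathcal R)$}$$
has a unique solution. We write $v^*_\epsilon$ for the optimal value when $\mathcal R=\Omega$.

**Remark 2.1.** Let $\mathcal R$ be finite. Under (i)–(iii), the Karush–Kuhn–Tucker theorem [7, §28] states that $x\in\mathcal F(\mathcal R)$ solves $(P_\epsilon(\mathcal R))$ if and only if there are multipliers $\lambda(s)\ge0$ with
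$$\nabla f_\epsilon(x)+\sum_{s\in\mathcal R}\lambda(s)\nabla_xg(x,s)=0,\qquad \lambda(s)g(x,s)=0\quad(s\in\mathcal R).\tag{KKT}$$

The **perturbation exchange algorithm (PEA)** of [3] runs as follows.

**Step 0.** Take a finite set $\mathcal R^0$ with $\Omega_0\subset\mathcal R^0\subset\Omega$, solve $(P_\epsilon(\mathcal R^0))$ for $x^0$, and put $k=0$.

**Step 1.** If $g(x^k,s)\le\eta$ for all $s\in\Omega$, stop with output $x^*_\eta=x^k$. Otherwise pick any $s^k\in\Omega$ with $g(x^k,s^k)>\eta$.

**Step 2.** Solve $(P_\epsilon(\mathcal R^k\cup\{s^k\}))$, obtaining $x^{k+1}$ and a set of multipliers.

**Step 3.** Form $\mathcal R^{k+1}$ from $\mathcal R^k\cup\{s^k\}$ by deleting the indices outside $\Omega_0$ whose multiplier is zero. Increase $k$ by one and go to Step 1.

**Remark 2.2.** Deleting indices with zero multiplier preserves (KKT). So every iterate $x^k$ minimizes $f_\epsilon$ on $\mathcal F(\mathcal R^k)$, a set containing $\mathcal F$.

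Minimizing $f$ on the nonempty compact set $\mathcal F\cap\{f\le\bar a\}$ gives a solution $\bar x\in\mathcal L^0_{\bar a}$ of $(P)$. Write $v^k=f_\epsilon(x^k)$. By Remark 2.2 and (2.1), every iterate satisfies
$$f(x^k)\le v^k\le v^*_\epsilon\le f_\epsilon(\bar x)\le v^*+\eta.\tag{2.2}$$
Since $\Omega_0\subset\mathcal R^k$, all iterates lie in the compact set $\mathcal L^0_{v^*+\eta}$.

## 3 Convergence

We first show that the output $x^*_\eta$ exists.

**Theorem 3.1.** *Under (i)–(v) and (2.1), the algorithm (PEA) stops after finitely many iterations.*

*Proof.* The function $G$ is finite and convex, hence continuous. So it has an upper bound $C>0$ on the set of points within distance $1$ of $\mathcal L^0_{v^*+\eta}$.

Suppose that the algorithm does not stop at $x^k$. Then $g(x^{k+1},s^k)\le0<g(x^k,s^k)$, so $d=\|x^k-x^{k+1}\|$ is positive. The point $u=x^k+(x^k-x^{k+1})/d$ is at distance $1$ from $x^k$, and $x^k=(du+x^{k+1})/(1+d)$. Hence
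$$\eta<g(x^k,s^k)\le\frac{d\,g(u,s^k)+g(x^{k+1},s^k)}{1+d}\le Cd.$$
The convex set $\mathcal F(\mathcal R^k)$ contains $x^k$ and $x^{k+1}$. By Remark 2.2, the convexity of $f$ and the parallelogram law,
$$v^k\le f_\epsilon\Big(\frac{x^k+x^{k+1}}2\Big)\le\frac{v^k+v^{k+1}}2-\frac{\epsilon d^2}4.$$
Thus $v^{k+1}-v^k\ge\epsilon d^2/2>\epsilon\eta^2/(2C^2)$. By (2.2) the values $v^k$ never exceed $v^*+\eta$, so this can happen only finitely often. □

We now turn to the main theorem of [3]. As in that paper, for $\alpha\ge v^*$ put
$$\mathcal F_\eta=\{x\in\mathcal F(\Omega_0): g(x,s)\le\eta\text{ for all }s\in\Omega\},$$
$$M_1(\eta)=\sup_{x\in\mathcal F_\eta\cap\{f\le\alpha+\eta\}}\big(\|\nabla f(x)\|+2\epsilon(\eta)\|x\|\big).$$
The supremum is finite by (i) and (iv). For nonempty compact sets $A\subset B$, we write $\operatorname{dist}(A,B)=\max_{x\in B}\min_{y\in A}\|x-y\|$ for their Hausdorff distance.

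**Theorem 3.2.** *Assume (i)–(v). For each $\eta>0$, let $\epsilon(\eta)$ satisfy (2.1) and let $x^*_\eta$ be an output of (PEA).*

(1) *All accumulation points of $x^*_\eta$ as $\eta\to0$ solve $(P)$.*

(2) *$f_{\epsilon(\eta)}(x^*_\eta)\to v^*$ as $\eta\to0$.*

(3) *If $\eta>0$ and $\alpha\ge v^*$, then*
$$0\le v^*_{\epsilon(\eta)}-f_{\epsilon(\eta)}(x^*_\eta)\le M_1(\eta)\operatorname{dist}\big(\mathcal F\cap\{f\le\alpha\},\ \mathcal F_\eta\cap\{f\le\alpha+\eta\}\big).$$

(4) *Let $\hat x$ be any point as in (iii), and let $\rho=-\max_{s\in\Omega}g(\hat x,s)>0$. If $\eta>0$ and $\alpha\ge\max\{v^*+\eta,f(\hat x)\}$, then*
$$0\le v^*_{\epsilon(\eta)}-f_{\epsilon(\eta)}(x^*_\eta)\le\frac{\eta M_1(\eta)}{\eta+\rho}\,\|x^*_\eta-\hat x\|.$$

*Proof.* Write $x=x^*_\eta$ and $\epsilon=\epsilon(\eta)$. The stopping rule and (2.2) give
$$x\in\mathcal F_\eta,\qquad f(x)\le f_\epsilon(x)\le v^*_\epsilon\le v^*+\eta.\tag{3.1}$$
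By continuity, an accumulation point $x^*$ satisfies $g(x^*,s)\le0$ for all $s$ and $f(x^*)\le v^*$. This is (1). The lower bounds in (3) and (4) are contained in (3.1).

For $\alpha\ge v^*$, let $A=\mathcal F\cap\{f\le\alpha\}$ and $B=\mathcal F_\eta\cap\{f\le\alpha+\eta\}$. Then $\bar x\in A\subset B$ and $x\in B$. Suppose that $y\in A$ and $t\in[0,1]$ are such that $z=(1-t)x+ty$ lies in $\mathcal F$. Since $v^*_\epsilon\le f_\epsilon(z)$, convexity gives
$$v^*_\epsilon-f_\epsilon(x)\le t\big(f_\epsilon(y)-f_\epsilon(x)\big)\le t\,\nabla f_\epsilon(y)^T(y-x)\le t\,M_1(\eta)\|y-x\|,\tag{3.2}$$
where the last step uses $y\in B$.

For (3), take $t=1$ and let $y$ be the point of $A$ nearest to $x$.

For (4), take $y=\hat x\in A$ and $t=\eta/(\eta+\rho)$. Then $z\in\mathcal F$, because $g(z,s)\le(1-t)\eta-t\rho=0$ for all $s\in\Omega$.

For (2), this last point $z$ also gives $v^*\le f(z)\le(1-t)f(x)+tf(\hat x)$. Solving for $f(x)$ and using (3.1), we get
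$$v^*-\frac{\eta}{\rho}\big(f(\hat x)-v^*\big)\le f(x)\le f_\epsilon(x)\le v^*+\eta.\tag{3.3}$$
Both ends tend to $v^*$ as $\eta\to0$. □

**Remark 3.3.** The following comments concern the statements and are not used in the proofs.

(1) *Termination does not follow from (i)–(iv) alone.* Let $n=1$, $\Omega=[0,1]$, $f(x)=-x$, $g(x,0)=-1$, and $g(x,s)=x/s-1$ for $s>0$. Take $\hat x=\bar z=0$, $\Omega_0=\mathcal R^0=\{1\}$ and $\epsilon=\eta<1/2$. Then (i)–(iv) and (2.1) hold, and $f_\epsilon$ decreases on $(-\infty,1]$. The choices $s^k=2^{-k-1}$ give $x^k=2^{-k}$ and $g(x^k,s^k)=1>\eta$ for every $k$.

(2) *For runs that stop, Theorem 3.2 holds without (v).* The proofs of parts (1) and (3) do not use (v), and part (4) uses only the maximum that appears in its own statement. If that maximum does not exist, part (2) still follows from part (1). Indeed, for $\eta\le1$ the outputs lie in the compact set $\mathcal L^0_{v^*+1}$, and $f=v^*$ at all their accumulation points as $\eta\to0$. Hence $f(x^*_\eta)\to v^*$, and (3.1) gives the claim.

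(3) *The meaning of* dist. This symbol is not defined in [3]. It cannot mean the least distance between points of the two sets, which is zero. Indeed, $x^*_\eta$ is the unique minimizer of $f_\epsilon$ on a set containing $\mathcal F$, so $v^*_\epsilon>f_\epsilon(x^*_\eta)$ whenever $x^*_\eta\notin\mathcal F$. Our proof gives part (3) even with the Hausdorff distance replaced by the distance from $x^*_\eta$ to $\mathcal F\cap\{f\le\alpha\}$.

## 4 Conclusions

Under (i)–(v) and (2.1), the analysis of the perturbation exchange algorithm reduces to the chain (2.2) and convexity along lines. The line through two successive iterates gives finite termination. A segment from the output to a feasible point gives both error bounds and the convergence of the values.

The proofs also provide two explicit estimates: the algorithm makes at most $2C^2(v^*+\eta-v^0)/(\epsilon\eta^2)$ exchanges, and $|f_{\epsilon(\eta)}(x^*_\eta)-v^*|=O(\eta)$ by (3.3). We have not addressed the convergence of the successive thinning procedure for sparse beamformer design, which is raised as a question in [3].
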